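# The Stability of Media Agencies in Ad Auctions: Coordinated Bidding Has a Core under VCG, but Not Always under GSP

Claude

*Autonomous unpublished manuscript*

## Abstract

A *media agency* that bids for several advertisers in one ad auction can lower their payments by coordinating their bids. The arrangement is stable if no group of clients prefers to collude on its own, that is, if it lies in the *core*. We study this requirement for an agency that knows its clients' valuations and faces external bids drawn from an arbitrary, possibly correlated, distribution with finite support. Under the VCG mechanism, with clients outside a deviating group bidding truthfully, we prove that the core is never empty. This holds with *arbitrary transfers*, with *limited liability*, and with *no transfers*, although the game is not convex. In the first two settings, we compute an exact core agreement in polynomial time. It attains the maximum cumulative utility with arbitrary transfers, and at least half of that maximum with limited liability. The proofs rest on a splicing operation that enlarges a deviating group until it contains every client with a lower valuation than its highest-valued member. Finally, we show that the GSP mechanism has no such guarantee. In an instance with a secret reserve price, every agreement is broken by a group that needs no transfers and gains whatever the other clients bid.

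## 1 Introduction

Many advertisers delegate their bidding to *media agencies*, and an agency often represents several competitors in the same auction. It can then shade or withdraw some of their bids in order to reduce the prices paid by the others [Decarolis et al., 2020]. Romano et al. [2022] show that nearly optimal coordinated bids can be computed efficiently under the GSP and VCG mechanisms, even when the remaining bids are random.

Profitable collusion need not last. Some clients give up clicks so that others pay less, and the gains must be divided. If a group of clients can do better without the rest, a rival agency can win that group over. The model of Romano et al. [2022] guards against departures of single clients. They mention the *core*, which guards against all groups, and set it aside on the grounds that computing it would take exponential time. This leaves a basic question about the power of agencies: is there always an agreement that no group wants to leave, and can the agency find it?

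**Original Contributions.** We answer this question in the model of Romano et al. [2022], where the agency knows its clients' valuations. Click-through rates depend only on the slot, and the external bids follow any distribution with finite support. For VCG, we assume that clients outside a deviating group return to their dominant strategy and bid truthfully.

- Under VCG, the core is non-empty with *no transfers*, with *arbitrary transfers*, and with *limited liability*, where the agency never pays a client (Theorems 1 and 2).
- In the last two settings, an exact core agreement can be computed in polynomial time by solving one small linear program per client (Theorem 2). With arbitrary transfers, it maximizes the cumulative utility. With limited liability, it retains at least half of that unconstrained maximum. Sampling gives an approximate version for unrestricted distributions (Corollary 1).
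- Under GSP, there is an instance in which the core is empty in all three settings, regardless of how the excluded clients are assumed to bid (Theorem 3).

Thus, in this model, forbidding payments to clients, or forbidding transfers altogether, never leaves a VCG cartel without a stable agreement, whereas the GSP payment rule can. We do not give a polynomial-time algorithm for the no transfers setting, or for testing whether a given agreement is in the core.

**Related Works.** The stability of bidding rings is well understood for a single item. Graham et al. [1990] relate the division of a ring's gains to the Shapley value. Mailath and Zemsky [1991] prove that the ex ante core is non-empty in second-price auctions, and Biran and Forges [2011] study ex ante stability more generally. McAfee and McMillan [1992] compare rings with and without transfers.

The closest work is by Bachrach [2010], who proves that the collusion game of a multi-unit VCG auction with transferable utility is convex. Its core therefore contains the Shapley value. In ad auctions each bid wins at most one slot, and both properties fail (Example 1). Truthfulness alone is not enough either, since the core can be empty in VCG path auctions [Bachrach et al., 2010].

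Chatterjee et al. [2017] study ring formation by bargaining in multi-unit Vickrey auctions. Brânzei et al. [2023] characterize the bid profiles of uniform-price auctions that resist group deviations when all the other bids stay fixed. Feldman et al. [2012] count the groups that can deviate from *competitive* equilibria of GSP and VCG. Guan et al. [2026] study the gains from coordinating auto-bidders in second-price auctions.

Our agreement pays marginal contributions along a fixed order. This idea comes from convex games [Shapley, 1971] and from games on lines and trees [Ambec and Sprumont, 2002; Demange, 2004]. Those arguments use convexity, or the fact that only connected groups matter. Neither holds here, and the splicing operation of Section 4 takes their place.

## 2 Preliminaries

The agency manages a set $N=\{1,\dots,n\}$ of *colluders*, with valuations per click $1\ge v_1\ge\dots\ge v_n>0$. There are $m$ slots with click-through rates $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, and we let $\lambda_j=0$ for $j>m$. The bids $b^e\in[0,1]^{n_e}$ of the *external agents* are drawn from a distribution $\gamma^e$. Unless stated otherwise, $\gamma^e$ has finite support. For computational statements, it is listed explicitly and all the data are rational.

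Slots are assigned in decreasing order of bids. Let $b_{(k)}$ be the $k$-th highest of all the bids, or $0$ if there is none. The agent in slot $s$ has expected payment $\lambda_s b_{(s+1)}$ under GSP, and $\sum_{k>s}b_{(k)}(\lambda_{k-1}-\lambda_k)$ under VCG. Colluders win ties against external agents.

A *profile* $b$ consists of a bid $b_i\in[0,1]$ for each colluder and a ranking of the colluders consistent with these bids. Thus, whoever chooses the profile also breaks the ties among colluders. We write $c_i(b)$ and $\pi_i(b)$ for colluder $i$'s expected clicks and payment, and we let
$$w_i(b):=v_ic_i(b)-\pi_i(b).$$

Until Section 7, the mechanism is VCG. Define
$$A(j,t):=\mathbb E_{b^e\sim\gamma^e}\left[\lambda_{j+|\{k\,:\,b^e_k>t\}|}\right].$$
This function is non-increasing in $j$ and non-decreasing in $t$. If $\beta_1\ge\dots\ge\beta_n$ are the colluders' bids in sorted order, let
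$$D_\beta(t):=\max\{1,|\{j:\beta_j>t\}|\},\qquad \Phi_\beta(y):=\int_0^yA(D_\beta(t),t)\,dt.$$
We also write $D_b$ and $\Phi_b$ for these functions. Intuitively, $\Phi_b(y)$ is the utility of a colluder who has valuation $y$ and bids truthfully in $b$. The next lemma collects standard properties of VCG, including the payment identity of Myerson [1981].

**Lemma 1.** *Let $b$ be a profile with sorted bids $\beta$.*

*(a) The colluder of rank $j$ gets $X_j(\beta):=A(j,\beta_j)$ clicks and pays $P_j(\beta):=\beta_jX_j(\beta)-\Phi_\beta(\beta_j)\ge0$. Both quantities depend only on $\beta_j,\dots,\beta_n$, and $X_1\ge\dots\ge X_n$.*

*(b) For all $i\in N$ and $y\in[0,1]$, we have $y\,c_i(b)-\pi_i(b)\le\Phi_b(y)$, with equality if $y=b_i$.*

*(c) Let $\mathcal B$ consist of $0$, the valuations, and the external bids occurring in the support of $\gamma^e$. Rounding all the colluders' bids down to $\mathcal B$, with the same ranking, changes no $c_i$ and increases no $\pi_i$.*

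*(d) Replacing every $b_i$ by $\min\{b_i,v_i\}$, with ties broken by the old ranking, decreases no $w_i$.*

The proofs of all our results are in Appendix B.

## 3 Problem Formulation

Let $S\subseteq N$ be non-empty. An *$S$-strategy* is a distribution $\gamma$ over profiles in which $b_i=v_i$ for all $i\notin S$. It is drawn independently of the external bids. We denote expectations under $\gamma$ by $c_i(\gamma)$, $\pi_i(\gamma)$, $w_i(\gamma)$, and $\Phi_\gamma$.

An *$S$-agreement* consists of an $S$-strategy $\gamma$ and transfers $(q_i)_{i\in S}$ from the members to their agency, which pays the mechanism. The transfers must cover the expected bill:
$$\sum_{i\in S}q_i\ge\sum_{i\in S}\pi_i(\gamma).$$
Member $i$ obtains utility $v_ic_i(\gamma)-q_i$. We consider three settings, the first two of which are those of Romano et al. [2022].

- *Arbitrary transfers* (AT): there is no further constraint.
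- *Limited liability* (LL): $q_i\ge0$ for all $i\in S$.
- *No transfers* (NT): $q_i=\pi_i(\gamma)$ for all $i\in S$.

A group $S$ *blocks* an $N$-agreement if some $S$-agreement in the same setting gives every member of $S$ strictly more utility. The *core* is the set of $N$-agreements that no group blocks. This is the $\gamma$-core of Chander and Tulkens [1997], with outsiders playing their dominant strategy.

The constraints for single colluders are the incentive constraints of Romano et al. [2022], with truthful bidding as the outside option. The definition assumes that the original agency stops coordinating after a departure. Example 2 shows that free riding can otherwise rule out stability.

We denote the maximum cumulative utility by $OPT:=\max_b\sum_{i\in N}w_i(b)$. The maximum exists by Lemma 1(c).

## 4 Splicing Bid Profiles

In this section, we introduce the operation on which our positive results rely.

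Call $T_\ell:=\{\ell,\dots,n\}$ a *tail*, and let $T_{n+1}=\emptyset$. An *$\ell$-profile* is a profile in which every colluder $i<\ell$ bids $v_i$ and has rank $i$, while the members of $T_\ell$ bid in $\mathcal B\cap[0,v_\ell]$. There are finitely many $\ell$-profiles, and every $(\ell+1)$-profile is an $\ell$-profile.

Given a profile $b$ and an $\ell$-profile $a$, their *splice* is the following profile $b'$.

- Each colluder $i<\ell$ bids $\max\{b_i,v_\ell\}$. These colluders take the first $\ell-1$ ranks, in the relative order that they have in $b$.
- The members of $T_\ell$ have the bids and ranks that they have in $a$.

A colluder $i<\ell$ who is truthful in $b$ is still truthful in $b'$. We splice two distributions by splicing independent draws.

**Lemma 2.** *The members of $T_\ell$ have the same clicks and payments in $b'$ as in $a$. Moreover, let $h<\ell$, and suppose that $b_h\le v_\ell$ or that no member of $T_\ell$ is ranked above $h$ in $b$. Then*
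$$c_h(b')\ge c_h(b)\qquad\text{and}\qquad w_h(b')\ge w_h(b)+\Phi_a(v_\ell)-\Phi_b(v_\ell).$$

We use the lemma as follows. We define utilities $u_n,\dots,u_1$ so that no tail can improve on them, and so that $T_\ell$ attains them with a strategy $\gamma^\ell$ satisfying $\Phi_{\gamma^\ell}(v_\ell)\ge u_\ell$. Every group that is not a tail has the form
$$S=H\cup T_{\ell+1},\qquad \emptyset\ne H\subseteq\{1,\dots,\ell-1\},\tag{1}$$
where $\ell$ is its largest missing index.

Suppose that $S$ deviates with strategy $\gamma$. The outsider $\ell$ then gets $\Phi_\gamma(v_\ell)$. If this is at least $u_\ell$, colluder $\ell$ can join the deviation as it stands. Otherwise $\Phi_\gamma(v_\ell)<\Phi_{\gamma^\ell}(v_\ell)$, and every member of $H$ gains by splicing $\gamma$ with $\gamma^\ell$. In both cases the group grows, so it eventually becomes a tail, which is a contradiction.

## 5 No Transfers Setting

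Without transfers, the argument above applies directly. For $\ell=n,\dots,1$, define
$$u_\ell:=\max\big\{w_\ell(\gamma)\ :\ \gamma\text{ is a distribution over $\ell$-profiles and } w_i(\gamma)\ge u_i\text{ for all }i>\ell\big\},\tag{2}$$
and let $\gamma^\ell$ be a maximizer. This is a finite *linear program* (LP). For $\ell<n$ it is feasible, since $\gamma^{\ell+1}$ satisfies its constraints.

**Theorem 1.** *Under VCG, with finitely supported external bids and no transfers, the agreement that plays $\gamma^1$ is in the core.*

## 6 Arbitrary Transfers and Limited Liability Settings

In this section, we treat AT and LL together. Under LL, a colluder can receive utility $u_i$ only if it gets at least $u_i/v_i$ clicks. We therefore associate with each $u_i$ a *click requirement*
$$d_i:=0\ \text{ under AT},\qquad d_i:=u_i/v_i\ \text{ under LL}.$$

Call an $S$-strategy *assortative* if the members of $S$ are always ranked among themselves in the order of their indices. To meet the click requirements, the agency may need to exchange the colluders' positions at random. We model this by an assortative strategy together with a vector $x$ of final clicks, in which clicks may move from higher to lower valuations.

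Let $M_{n+1}=0$. For $\ell=n,\dots,1$, let $M_\ell$ be the value of the following program, called LP($\ell$):
$$\begin{aligned}
\max_{\gamma,x}\quad&\sum_{i\in T_\ell}\big(v_\ell\, c_i(\gamma)-\pi_i(\gamma)\big)-\sum_{i>\ell}(v_\ell-v_i)\,x_i\quad\text{s.t.}\\
&x_i\ge d_i&&\forall i>\ell\\
&\sum_{i\in T_k}x_i\ge\sum_{i\in T_k}c_i(\gamma)&&\forall k>\ell.
\end{aligned}$$
Here $\gamma$ ranges over the distributions on those $\ell$-profiles in which every colluder $i$ has rank $i$. In place of (2), we set
$$u_\ell:=M_\ell-M_{\ell+1}.$$
Under AT, $u_\ell$ is the marginal contribution of colluder $\ell$ to the group $T_{\ell+1}$.

Given a pair $(\gamma,x)$ and a set $R$ of colluders, define the *borrowed clicks* and the *surplus* of $R$ as
$$z(R):=\sum_{i\in R}\big(x_i-c_i(\gamma)\big),\qquad \sigma(R):=\sum_{i\in R}\big(v_ix_i-\pi_i(\gamma)-u_i\big).$$
For any value of $x_\ell$, the objective of LP($\ell$) equals
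$$M_\ell+\sigma(T_\ell)-v_\ell\, z(T_\ell).\tag{3}$$

Transfers create a new difficulty. In a group of the form (1), $H$ might live on subsidies from $T_{\ell+1}$, which splicing would remove. The next lemma shows that a tail can never pay more than the value of the clicks it borrows.

**Lemma 3.** *Let $T_k\subseteq S$, and let $\gamma$ be an assortative $S$-strategy. Let $x\in\mathbb R^{T_k}$ satisfy $x_i\ge d_i$ and $z(T_i)\ge0$ for all $i>k$. Then $\sigma(T_k)\le v_k\,z(T_k)$.*

LP($\ell$) lets $T_{\ell+1}$ borrow any number of clicks, and it ignores colluder $\ell$'s own requirement. We show that this relaxation is harmless at an optimum.

**Lemma 4.** *Let $\gamma^\ell$ be the strategy in an optimal solution to LP($\ell$). There is $x^\ell\in\mathbb R^{T_\ell}$ such that the pair $(\gamma^\ell,x^\ell)$ satisfies:*

*(a) $x^\ell_i\ge d_i$ and $z(T_i)\ge0$ for all $i\in T_\ell$, and $z(T_\ell)=\sigma(T_\ell)=0$;*

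*(b) $u_\ell\le w_\ell(\gamma^\ell)\le\Phi_{\gamma^\ell}(v_\ell)$;*

*(c) $u_\ell\ge0$ and $x^\ell_\ell\ge\dots\ge x^\ell_n$.*

Combining these lemmas with splicing gives all the exponentially many core constraints, in a strong form.

**Lemma 5.** *No $S$-agreement gives every $i\in S$ at least $u_i$ and some $i\in S$ more than $u_i$.*

It remains to compute the utilities and to bound their sum.

**Lemma 6.** *Optimal solutions to LP($n$), …, LP($1$) can be computed in polynomial time.*

**Lemma 7.** *We have $\sum_iu_i\ge OPT$ under AT, and $\sum_iu_i\ge OPT/2$ under LL.*

The second bound uses bids equal to a random fraction of the valuation, a device familiar from price-of-anarchy proofs [Syrgkanis and Tardos, 2013]. We can now state our main result.

**Theorem 2.** *Under VCG, with finitely supported external bids, the core is non-empty in both the AT and the LL setting, and a core agreement can be computed exactly in polynomial time. No group can improve on this agreement for one member without harming another. Its utilities sum to $OPT$ under AT, and to at least $OPT/2$ under LL.*

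The assumption of finite support can be dropped at the price of an arbitrarily small error.

**Corollary 1.** *Under VCG, in the AT or the LL setting, let $\gamma^e$ be any distribution and let $\varepsilon,\delta\in(0,1)$. Given $O(\varepsilon^{-2}\log(2m/\delta))$ samples from $\gamma^e$, an algorithm polynomial in the size of the input and of the samples returns, with probability at least $1-\delta$, an $N$-agreement on which no group can improve by more than $\varepsilon$ for each of its members.*

With arbitrary transfers, we can also dispense with known valuations, provided that groups form before the valuations are drawn. This extends the ex ante core result of Mailath and Zemsky [1991] to ad auctions. It makes no claim about participation after the colluders learn their valuations.

**Corollary 2.** *Under VCG and AT, let $n\ge2$, and let the valuations be private, finitely supported in $(0,1]$, and independent of each other and of $b^e$. There is a Bayesian incentive-compatible mechanism for the agency that always plays utility-maximizing bids and collects exactly the expected bill. Ex ante, it gives every group at least the total utility that the group could obtain on its own against truthful outsiders, even with knowledge of all the valuations.*

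## 7 GSP Mechanism

GSP has no dominant strategy, so it is less clear how the colluders outside a deviating group should bid. Our negative result does not depend on this choice. It shows that even the $\alpha$-core [Aumann, 1961], in which a group must gain against every behavior of the others, can be empty.

Consider $n$ colluders with valuation $1$, and $n$ slots with click-through rate $1$. There are $n$ external agents, who all submit the same random bid $\rho$. This amounts to a secret reserve price.

For a suitable distribution of $\rho$, each colluder earns a constant plus the gap between its bid and the next colluder's bid, measured on a logarithmic scale. The colluders therefore share a segment of fixed length. We show that those with small shares can always exclude the others and take more of the segment by randomizing their bids.

**Theorem 3.** *For every $n\ge19$, there is a finitely supported distribution of $\rho$ with the following property under GSP. For every $N$-agreement, even with arbitrary transfers, some group has a joint randomized bid that gives each of its members strictly more utility without transfers. This holds for all bids of the other colluders chosen independently of the group's random draw, and for any tie-breaking among colluders.*

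# Supplementary Material

## A Appendix – Examples

Both examples use VCG with arbitrary transfers.

**Example 1.** There are six slots with rate $1$ and one external bid equal to $1/5$. The valuations are $(1,1,1,1,1/5,1/5)$. Every winner pays the lowest of the seven bids.

A group can reduce this price only by giving up a slot, in which case it can reduce it to $0$. Hence its gain over truthful bidding is $G(S)=(|S|-1)/5$ if $S$ contains colluder 5 or 6, and $G(S)=0$ otherwise. The game is not convex, since
$$G(\{1,2,5\})+G(\{1,2,6\})=\tfrac45>\tfrac35=G(\{1,2,5,6\})+G(\{1,2\}).$$

In a random order, colluder 6 contributes $0$ if it comes first. It contributes $s/5$ if its predecessors are exactly $s\ge1$ colluders of valuation $1$, and $1/5$ otherwise. Its Shapley value is therefore
$$\tfrac15\left[\tfrac56+\tfrac16\left(1\cdot\tfrac35+2\cdot\tfrac25+3\cdot\tfrac15\right)\right]=\tfrac7{30}.$$
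This exceeds $G(N)-G(N\setminus\{6\})=1/5$, so the other five colluders block the Shapley value.

**Example 2.** There are three slots with rate $1$ and one external bid equal to $1/2$. The valuations are $(1,1,3/4)$, and $OPT=2$. Suppose that, after one colluder leaves, the other two keep maximizing their joint utility. If colluder 1 or 2 leaves, the remaining pair has colluder 3 bid $0$, and the leaver gets $1$. Colluder 3 gets at least $1/4$ by leaving. These outside options sum to more than $OPT$.

## B Appendix – Proofs

### Proof of Lemma 1

(a) Fix the external bids, and let $K(t)$ be the total number of bids above $t$. Write $b_{(k)}=\int_0^1\mathbf 1\{b_{(k)}>t\}\,dt$ and telescope. An agent with bid $\beta_j$ in position $s$ then pays $\int_0^{\beta_j}(\lambda_s-\lambda_{K(t)})\,dt\ge0$. Taking expectations gives the formulas.

For $t<\beta_j$ we have $D_\beta(t)=j+|\{k>j:\beta_k>t\}|$, so only $\beta_j,\dots,\beta_n$ matter. The order of the $X_j$ follows from the monotonicity of $A$.

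(b) Let $i$ have rank $j$. For $t<\beta_j$ we have $D_\beta(t)\ge j$, so $A(D_\beta(t),t)\le X_j$. For $t\ge\beta_j$ we have $D_\beta(t)\le j$, so $A(D_\beta(t),t)\ge X_j$. Hence
$$\Phi_\beta(y)\ge\Phi_\beta(\beta_j)+(y-\beta_j)X_j=yX_j-P_j,$$
with equality at $y=\beta_j$.

(c) Since colluders win ties against external agents, the allocation does not change for any $b^e$ in the support. For a fixed allocation, VCG payments are non-decreasing in the bids.

(d) Let $b'$ be the new profile. Lowering bids gives $\Phi_{b'}\ge\Phi_b$ pointwise. If $b_i>v_i$, then (b) gives $w_i(b')=\Phi_{b'}(v_i)\ge\Phi_b(v_i)\ge w_i(b)$. Otherwise, $i$ keeps its bid and nobody overtakes it. So neither term of $w_i=(v_i-b_i)c_i+\Phi(b_i)$ decreases. ∎

### Proof of Lemma 2

The first claim follows from Lemma 1(a). Let $y=v_\ell$. In both $a$ and $b'$, the first $\ell-1$ colluders bid at least $y$, and the other bids coincide. Thus $\Phi_{b'}(y)=\Phi_a(y)$.

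Suppose that $b_h\le y$. Then $h$ bids $y$ in $b'$, and everyone ranked above $h$ in $b'$ is also ranked above $h$ in $b$. So $c_h(b')\ge c_h(b)$. Lemma 1(b) gives
$$w_h(b)\le(v_h-y)c_h(b)+\Phi_b(y),\qquad w_h(b')=(v_h-y)c_h(b')+\Phi_a(y).$$
The claim follows because $v_h\ge y$.

Suppose now that $b_h>y$, so that no member of $T_\ell$ is ranked above $h$ in $b$. Then $h$ keeps its bid and its rank, and hence its clicks. Every bid above $y$ in $b'$ is also made in $b$, so $D_{b'}(t)\le D_b(t)$ for $t\ge y$. Therefore
$$w_h(b')-w_h(b)=\Phi_{b'}(b_h)-\Phi_b(b_h)\ge\Phi_{b'}(y)-\Phi_b(y)=\Phi_a(y)-\Phi_b(y).\qquad∎$$

### Proof of Theorem 1

By (2), $w_i(\gamma^\ell)\ge u_i$ for all $i\in T_\ell$. By Lemma 1(b), $\Phi_{\gamma^\ell}(v_\ell)\ge u_\ell$.

Call a non-empty group $S$ *dissatisfied* if some $S$-strategy $\gamma$ has $w_i(\gamma)\ge u_i$ for all $i\in S$, with strict inequality for $i=\min S$. Any group that blocks $\gamma^1$ is dissatisfied. Suppose that a dissatisfied group exists, and take one of maximum size. By Lemma 1(d), we may assume that no bid in $\gamma$ exceeds the bidder's valuation.

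First suppose that $S=T_\ell$. In each profile, break ties so that $1,\dots,\ell-1$ come first in this order, and keep the relative order within $T_\ell$. A member whose rank changes was tied with an outsider. Its bid and its valuation therefore both equal $v_\ell$, and its utility is unchanged by Lemma 1(b). Now round the bids down to $\mathcal B$. By Lemma 1(c), we obtain a feasible solution to (2) with value above $u_\ell$, a contradiction.

Thus $S$ has the form (1). Colluder $\ell$ is truthful, so $w_\ell(\gamma)=\Phi_\gamma(v_\ell)$. If this is at least $u_\ell$, then $\gamma$ shows that $S\cup\{\ell\}$ is dissatisfied.

Otherwise, let $\gamma'$ be the splice of $\gamma$ and $\gamma^\ell$. It is an $(S\cup\{\ell\})$-strategy. Under $\gamma$, all the members of $T_\ell$ bid at most $v_\ell$, so Lemma 2 applies to every $h\in H$. It gives
$$w_h(\gamma')\ge w_h(\gamma)+\Phi_{\gamma^\ell}(v_\ell)-\Phi_\gamma(v_\ell)>u_h.$$
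Moreover, $w_i(\gamma')=w_i(\gamma^\ell)\ge u_i$ for $i\in T_\ell$. Again $S\cup\{\ell\}$ is dissatisfied, which contradicts the choice of $S$. ∎

### Proof of Lemma 3

Let $y=v_k$. Consider a profile $b$ drawn from $\gamma$, with sorted bids $\beta$, and let $\beta^-_j=\min\{\beta_j,y\}$ for all $j$. We claim that, for every $i\in T_k$,
$$c_i(b)\ge X_i(\beta^-),\qquad y\,c_i(b)-\pi_i(b)\le yX_i(\beta^-)-P_i(\beta^-).\tag{4}$$
The colluders in $T_{i+1}$ belong to $S$, so they are ranked below $i$, and $i$ has rank at most $i$. Every colluder $h<i$ is either a member ranked above $i$, or an outsider bidding $v_h\ge y$.

If $b_i<y$, it follows that $i$ has rank exactly $i$. Then $\beta_j=\beta_j^-$ for all $j\ge i$, and (4) holds with equalities by Lemma 1(a).

If $b_i\ge y$, then colluders $1,\dots,i$ all bid at least $y$, so $\beta^-_i=y$. Hence $c_i(b)\ge A(i,y)=X_i(\beta^-)$. Moreover, by Lemma 1(b),
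$$y\,c_i(b)-\pi_i(b)\le\Phi_\beta(y)=\Phi_{\beta^-}(y)=yX_i(\beta^-)-P_i(\beta^-).$$
This proves (4).

Now give rank $i$ to each colluder $i$. Let it bid $v_i$ if $i<k$, and $\beta^-_i$ rounded down to $\mathcal B$ if $i\ge k$. This turns $\gamma$ into a distribution $\gamma^-$ over $k$-profiles. By (4) and Lemma 1(a) and (c), for all $i\in T_k$,
$$c_i(\gamma^-)\le c_i(\gamma),\qquad y\,c_i(\gamma^-)-\pi_i(\gamma^-)\ge y\,c_i(\gamma)-\pi_i(\gamma).$$
The first inequality makes $(\gamma^-,x)$ feasible for LP($k$). By the second, its objective is at least $M_k+\sigma(T_k)-v_kz(T_k)$, where $\sigma$ and $z$ refer to $(\gamma,x)$. Since the objective is at most $M_k$, the lemma follows. ∎

### Proof of Lemma 4

Write $c_i=c_i(\gamma^\ell)$, and let $v_{n+1}=0$ and $z_{n+1}=0$. For $k=n,\dots,\ell$, define
$$z_k=\max\{0,\ z_{k+1}+d_k-c_k\},\qquad x_k=c_k+z_k-z_{k+1},\tag{5}$$
and let $x^\ell=x$. Then $z(T_k)=z_k\ge0$ and $x_k\ge d_k$. Moreover, $x_k=d_k$ whenever $z_k>0$.

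(a) Let $(\gamma^\ell,x')$ be feasible for LP($\ell$). By backward induction, $\sum_{i\in T_k}(x'_i-c_i)\ge z_k$ for every $k>\ell$. So $x$ minimizes all these tail sums at once. Since
$$\sum_{i>\ell}(v_\ell-v_i)x_i=\sum_{k>\ell}(v_{k-1}-v_k)\sum_{i\in T_k}x_i,$$
the pair $(\gamma^\ell,x)$ is optimal. By (3), $\sigma(T_\ell)=v_\ell z_\ell$. By Lemma 3 with $S=N$, we also have $\sigma(T_k)\le v_kz_k$ for all $k>\ell$, the case $k=n+1$ being trivial.

It remains to prove that $z_\ell=0$. Under AT, every $z_k$ is zero by (5). Under LL, suppose that $z_\ell>0$, and let $k>\ell$ be the first index with $z_k=0$. For $\ell\le i<k$ we have $x_i=d_i$, that is, $v_ix_i=u_i$. Hence
$$0<v_\ell z_\ell=\sigma(T_\ell)=\sigma(T_k)-\sum_{i=\ell}^{k-1}\pi_i(\gamma^\ell)\le0,$$
a contradiction.

(b) By (a), $c_\ell-x_\ell=z_{\ell+1}$ and $\sigma(\{\ell\})=-\sigma(T_{\ell+1})$. Therefore
$$w_\ell(\gamma^\ell)-u_\ell=v_\ell z_{\ell+1}-\sigma(T_{\ell+1})\ge(v_\ell-v_{\ell+1})z_{\ell+1}\ge0.$$
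The second inequality in (b) is Lemma 1(b).

(c) Truthful bidding is feasible in LP($n$), so $u_n\ge0$. Let $k<n$ and $\gamma=\gamma^{k+1}$. By (a), the pair $(\gamma,x^{k+1})$ is feasible for LP($k$). Colluder $k$ is truthful under $\gamma$, so the objective of this pair is $M_{k+1}+\Phi_\gamma(v_k)$. Thus $u_k\ge\Phi_\gamma(v_k)\ge0$.

Under LL, (a) also gives $c_{k+1}(\gamma)\ge x^{k+1}_{k+1}\ge d_{k+1}$. Using Lemma 1(b) and part (b), we get
$$u_k\ge\Phi_\gamma(v_k)\ge w_{k+1}(\gamma)+(v_k-v_{k+1})c_{k+1}(\gamma)\ge u_{k+1}+(v_k-v_{k+1})d_{k+1}=v_kd_{k+1}.$$
So $d_1\ge\dots\ge d_n$ in both settings.

Finally, return to the vector (5), and let $\ell\le k<n$. If $z_{k+1}>0$, then $x_{k+1}=d_{k+1}\le d_k\le x_k$. If $z_{k+1}=0$, then $x_{k+1}\le c_{k+1}\le c_k\le x_k$. ∎

### Proof of Lemma 5

A *certificate* for a non-empty group $S$ is an $S$-strategy $\gamma$ together with a vector $x\in\mathbb R^S$ such that
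$$x_i\ge d_i\ \ \forall i\in S,\qquad z(S\cap T_k)\ge0\ \ \forall k,\qquad z(S)=0,\qquad\sigma(S)>0.$$

An agreement violating the lemma yields a certificate with $x_i=c_i(\gamma)$. Indeed, its transfers cover the bill, so $\sigma(S)>0$. Under LL, we also have $v_ic_i(\gamma)\ge u_i+q_i\ge u_i$. It therefore suffices to show that no group has a certificate.

Suppose otherwise, and take such a group $S$ of maximum size. In each profile, reassign the members' positions, that is, their bids and ranks, in the order of their indices. By Lemma 1(a), this preserves their total clicks and total payment, and it does not increase the clicks of any set $S\cap T_k$. So we may assume that $\gamma$ is assortative.

If $S=T_k$, Lemma 3 gives $\sigma(S)\le v_kz(S)=0$, a contradiction. Thus $S$ has the form (1). We construct a certificate for $S'=S\cup\{\ell\}=H\cup T_\ell$, which contradicts the choice of $S$.

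*Case 1: $\Phi_\gamma(v_\ell)\ge u_\ell$.* Colluder $\ell$ is truthful, so $w_\ell(\gamma)\ge u_\ell$. Keep $\gamma$ and set $x_\ell=c_\ell(\gamma)$. Payments are non-negative, so $x_\ell\ge d_\ell$. Since $z(\{\ell\})=0$ and $\sigma(\{\ell\})\ge0$, this is a certificate for $S'$.

*Case 2: $\Phi_\gamma(v_\ell)<u_\ell$.* Let $\gamma'$ be the splice of $\gamma$ and $\gamma^\ell$, which is an $S'$-strategy. Consider $h\in H$. Under $\gamma$, it is ranked above all of $T_{\ell+1}$, and it is ranked above $\ell$ whenever it bids more than $v_\ell$. Hence Lemmas 2 and 4(b) give
$$c_h(\gamma')\ge c_h(\gamma),\qquad w_h(\gamma')\ge w_h(\gamma).\tag{6}$$

Let $\zeta=z(T_{\ell+1})\ge0$ and $h^*=\max H$. By Lemma 3, $\sigma(T_{\ell+1})\le v_{h^*}\zeta$. If $\ell=n$, both sides are zero. Define
$$x'_i=x^\ell_i\quad(i\in T_\ell),\qquad x'_h=x_h+c_h(\gamma')-c_h(\gamma)+\zeta\,\mathbf 1\{h=h^*\}\quad(h\in H).$$
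Let $z'$ and $\sigma'$ refer to $(\gamma',x')$. We check the conditions of a certificate.

- By (6) and Lemma 4(a), $x'_i\ge d_i$ for all $i\in S'$.
- By Lemmas 2 and 4(a), $z'(T_k)\ge0$ for $k\ge\ell$, and $z'(T_\ell)=\sigma'(T_\ell)=0$. This gives $z'(S'\cap T_k)\ge0$ for every $k>h^*$.
- For $k\le h^*$, we have $z'(S'\cap T_k)=z(H\cap T_k)+\zeta=z(S\cap T_k)\ge0$. In particular, $z'(S')=0$.
- By (6),
$$\sigma'(S')=\sum_{h\in H}\Big[v_h\big(x'_h-c_h(\gamma')\big)+w_h(\gamma')-u_h\Big]\ge\sigma(H)+v_{h^*}\zeta\ge\sigma(S)>0.$$

Thus $(\gamma',x')$ is a certificate for $S'$. ∎

### Proof of Lemma 6

Let $I_k(t)=\int_0^tA(k,s)\,ds$ and $\beta_{n+1}=0$. Then
$$P_i(\beta)=\beta_iA(i,\beta_i)-\sum_{k\ge i}\big[I_k(\beta_k)-I_k(\beta_{k+1})\big].$$
So $X_i$ and $P_i$ are sums of functions of single bids. The values of these functions on $\mathcal B$ are computable in polynomial time.

Consequently, LP($\ell$) depends on $\gamma$ only through the numbers $p_{i,t}=\Pr[b_i\ge t]$, for $i\in T_\ell$ and $t\in\mathcal B\cap[0,v_\ell]$, and it is linear in them. These numbers are non-negative, are non-increasing in both $i$ and $t$, and satisfy $p_{i,0}=1$.

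Conversely, given any such numbers, draw $\xi$ uniformly from $(0,1]$ and let $b_i=\max\{t:p_{i,t}\ge\xi\}$. This gives ordered bids with the required marginals, supported on at most $n|\mathcal B|$ profiles. Hence LP($\ell$) has an equivalent formulation with $O(n|\mathcal B|)$ variables and constraints.

We check that the numbers stay small over the $n$ programs. Earlier results enter LP($\ell$) only through the right-hand sides $d_i$. The feasible region contains no line, so the optimum is attained at a vertex. By Cramer's rule, $M_\ell$ is then an affine combination of $d_{\ell+1},\dots,d_n$ whose coefficients have a common denominator of length polynomial in the original input. So the common denominator of $M_\ell,\dots,M_n$ grows by polynomially many bits at each step. Finally, $0\le u_i\le1$ by Lemma 4, so $0\le M_\ell\le n$. ∎

### Proof of Lemma 7

Take a profile attaining $OPT$. By Lemma 1(d), we may assume that nobody bids above their valuation. Its sorted bids then satisfy $\beta^*_i\le v_i$. By the rearrangement inequality, the profile $b^*$ that gives bid $\beta_i^*$ and rank $i$ to colluder $i$ is also optimal.

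Let $\gamma$ be an assortative $N$-strategy with $c_i(\gamma)\ge d_i$ for all $i$. Lemma 3 with $k=1$ and $x_i=c_i(\gamma)$ gives
$$\sum_iu_i\ge\sum_iw_i(\gamma).\tag{7}$$
Under AT, we apply (7) to $b^*$ and are done. Consider LL from now on.

If colluder $i$ has rank $i$ and bids $b_i\le v_i$, then Lemma 1(a) gives
$$w_i(b)=\int_0^{v_i}g_{i,b}(t)\,dt,\qquad g_{i,b}(t):=\begin{cases}A(D_b(t),t)&\text{if }t<b_i,\\A(i,b_i)&\text{if }t\ge b_i.\end{cases}$$
The function $g_{i,b}$ is non-negative, non-decreasing, and at most $A(i,t)$. Applying this to the profiles of $\gamma^i$ and using Lemma 4(b), we get $u_i\le\int_0^{v_i}A(i,t)\,dt$.

Now draw $\xi$ uniformly from $[0,1]$. Let $b^\xi$ give rank $i$ and bid $\max\{\beta^*_i,\xi v_i\}$ to colluder $i$. These bids are ordered, so they define an assortative strategy $\gamma$. It meets the click requirements, because
$$c_i(\gamma)\ge\int_0^1A(i,\xi v_i)\,d\xi\ge u_i/v_i=d_i.$$

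Fix $t>\xi v_i$. If $t\ge b_i^\xi$, then $g_{i,b^\xi}(t)=A(i,b_i^\xi)\ge g_{i,b^*}(t)$. If $t<b_i^\xi$, then $b_i^\xi=\beta_i^*$. In this case $D_{b^\xi}(t)=D_{b^*}(t)$, since $\xi v_j<t$ for all $j\ge i$. So $g_{i,b^\xi}(t)\ge g_{i,b^*}(t)$ in both cases. As $g_{i,b^*}$ is non-decreasing,
$$w_i(b^\xi)\ge\int_{\xi v_i}^{v_i}g_{i,b^*}(t)\,dt\ge(1-\xi)\,w_i(b^*).$$
Taking expectations and using (7) gives $\sum_iu_i\ge OPT/2$. ∎

### Proof of Theorem 2

Compute $\gamma^1$ and $u$ by Lemma 6, and $x=x^1$ by (5). Let $c=(c_i(\gamma^1))_{i\in N}$. By Lemmas 1(a) and 4, both $c$ and $x$ are non-increasing, they have the same sum, and every tail sum of $x$ is at least that of $c$. In other words, $c$ majorizes $x$.

By the Hardy–Littlewood–Pólya theorem, $x=Qc$ for some doubly stochastic matrix $Q$. By Birkhoff's theorem, $Q$ is a convex combination of at most $n^2$ permutation matrices [Marshall et al., 2011, Chapter 2]. The matrix can be found by linear programming, and the decomposition by repeated bipartite matching.

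The agency draws a profile from $\gamma^1$ and permutes the colluders' positions by an independent permutation from this decomposition. Colluder $i$ then gets $x_i$ expected clicks, and the total bill is unchanged.

Set $q_i=v_ix_i-u_i$, so that colluder $i$ has utility $u_i$. Since $\sigma(N)=0$, the transfers sum exactly to the bill. Under LL, $x_i\ge d_i$ gives $q_i\ge0$. So this is an $N$-agreement, and Lemma 5 gives its stability. The bounds on the sum of the utilities follow from Lemma 7 and the fact that no agreement exceeds $OPT$. ∎

### Proof of Corollary 1

The formulas of Lemma 1(a) hold for any distribution. Let $F_r$ be the distribution function of the $r$-th highest external bid, taken to be $0$ if that bid does not exist. Then
$$A(j,t)=\sum_{k=j}^m(\lambda_k-\lambda_{k+1})F_{k-j+1}(t).$$

With $K$ samples, an empirical distribution function has uniform error above $\eta$ with probability at most $2e^{-2K\eta^2}$ [Massart, 1990]. Take $\eta=\varepsilon/6$ and $K=\lceil\ln(2m/\delta)/(2\eta^2)\rceil$. With probability at least $1-\delta$, the function $A$ of the empirical instance is uniformly within $\eta$ of the true one. For every profile, clicks then differ by at most $\eta$, and payments by at most $2\eta$.

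Consequently, an $S$-agreement for either instance becomes one for the other if every transfer is raised by $2\eta$. This preserves LL and lowers each utility by at most $3\eta$.

Apply this conversion to the agreement of Theorem 2 for the empirical instance. If a group could improve on the result by more than $6\eta$ for each member, converting its agreement back would block in the empirical instance. ∎

### Proof of Corollary 2

We use the expected externality mechanism of d'Aspremont and Gérard-Varet [1979]. For each vector $v$ of valuations, let $b(v)$ be a profile attaining $OPT$. Let $\Pi(b)=\sum_i\pi_i(b)$, and define
$$f_i(b,v_i)=v_ic_i(b)-\Pi(b)/n,\qquad E_i(v_i)=\mathbb E_{v_{-i}}\Big[\sum_{j\ne i}f_j(b(v),v_j)\Big].$$
On reports $v$, the agency plays $b(v)$ and charges
$$q_i=\frac{\Pi(b(v))}n-E_i(v_i)+\frac1{n-1}\sum_{j\ne i}E_j(v_j)+\kappa_i,$$
where the constants $\kappa_i$ sum to zero. These transfers sum to $\Pi(b(v))$.

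Suppose that the others report truthfully. Up to a constant, colluder $i$'s expected utility from a report $\hat v_i$ is $\mathbb E_{v_{-i}}\sum_jf_j(b(\hat v_i,v_{-i}),v_j)$. This is maximized at $\hat v_i=v_i$.

Let $u(v)$ be the AT utilities of Theorem 2 at $v$, obtained after sorting the colluders. The ex ante utilities in the mechanism sum to $\mathbb E[OPT]=\sum_i\mathbb E[u_i(v)]$. So we can choose the constants to give each colluder $i$ exactly $\mathbb E[u_i(v)]$. By Lemma 5, for every $v$, no $S$-strategy has total utility above $\sum_{i\in S}u_i(v)$. Taking expectations concludes the proof. ∎

### Proof of Theorem 3

Let $F$ be the distribution function of $\rho$. Consider a colluder who bids $b$, and let $p$ be the bid of the next colluder in the ranking, or $0$ if there is none. The colluder wins a slot exactly when $\rho\le b$, and it then pays $\max\{\rho,p\}$. Its utility is
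$$(1-b)F(b)+\int_p^bF(t)\,dt.\tag{8}$$

*Step 1: an auxiliary distribution.* Let $r=1/e$. We first use the equal-revenue-type distribution $F(t)=\min\{1,r/(1-t)\}$, and we let $s(t)=\min\{1,-\ln(1-t)\}$, with $F(1)=s(1)=1$.

If $p\le1-r$, then (8) equals $r(1+s(b)-s(p))$. Otherwise it equals $1-p<r$. Summing over the colluders, the utility vector of every $N$-agreement lies in
$$\mathcal U=\Big\{u\in\mathbb R^n:\sum_iu_i\le r(n+1)\Big\}.$$
Fix $u\in\mathcal U$ and let $\omega_i=u_i/r-1$, so that $\sum_i\omega_i\le1$. We find a group that guarantees each member $i$ more than $u_i$.

A colluder who bids $0$ always gets $r$. So if some $\omega_i<0$, a single colluder suffices. Otherwise, relabel the colluders so that $\omega_1\ge\dots\ge\omega_n\ge0$.

*Step 2: choosing the group.* There is $k\ge3$ with $\tau:=k\omega_k<3/8$. Indeed, otherwise $\omega_1\ge\omega_2\ge\omega_3\ge1/8$, and
$$\sum_i\omega_i\ge\frac14+\frac38\sum_{k=3}^{19}\frac1k>1.$$
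Let $S=\{k,\dots,n\}$. Then $\sum_{i\in S}\omega_i\le1-(k-1)\omega_k\le1-2\tau/3$.

We claim that there are lengths $L_i>0$ such that
$$\sum_{i\in S}L_i<1,\qquad L_i-\frac k2L_i^2>\omega_i\quad\forall i\in S.\tag{9}$$
If $\tau=0$, any sufficiently small lengths will do. Otherwise, let $\kappa_0=1/(1-2\tau/3)<4/3$. Then
$$\kappa_0(1-\kappa_0\tau/2)>\kappa_0(1-2\tau/3)=1.$$
Choose $\kappa$ slightly below $\kappa_0$, so that $\kappa(1-\kappa\tau/2)>1$ still holds. For members with $\omega_i>0$, set $L_i=\kappa\omega_i$. Since $k\omega_i\le\tau$, these lengths satisfy the second condition in (9), and their sum is below $1$. Give sufficiently small positive lengths to the remaining members.

*Step 3: the deviation.* Place disjoint arcs of lengths $L_i$ on the circle $\mathbb R/\mathbb Z$, and rotate them together by a uniform random amount. Let $s_i\in[0,1)$ be the upper endpoint of arc $i$. Member $i$ bids $b_i=1-e^{-s_i}$, so that $s(b_i)=s_i$.

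Fix any bids of the $k-1$ other colluders. Mark their $s$-values and the point $0$ on the circle, which gives at most $k$ marks. Let $p_i$ be the bid of the next colluder below $i$, or $0$ if there is none.

For $0<x<L_i$, the arc of length $x$ ending at $s_i$ contains no other member's endpoint. So $s(b_i)-s(p_i)\ge x$ unless this arc contains a mark, which happens with probability at most $kx$. By (9),
$$\mathbb E[s(b_i)-s(p_i)]\ge\int_0^{L_i}(1-kx)\,dx=L_i-\frac k2L_i^2>\omega_i.$$
Since $p_i\le b_i<1-r$, member $i$ gets at least $r(1+L_i-kL_i^2/2)>u_i$. This bound does not depend on the other colluders' bids or on the tie-breaking.

*Step 4: finite support.* For a group and a joint randomized bid, call a member's *guarantee* the infimum of its expected utility over the other colluders' bids and the tie-breaking. Let $\mu(u)$ be the supremum, over groups and their randomized bids, of the least amount by which a member's guarantee exceeds its $u_i$.

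The function $\mu$ is 1-Lipschitz in the maximum norm. It is positive on $\mathcal U$ by Steps 1–3, and it is at least $r$ whenever some $u_i\le0$. The non-negative part of $\mathcal U$ is compact. Hence there is $\eta>0$ such that $\mu\ge3\eta$ on $\mathcal U$.

Choose a finitely supported distribution on $[0,1]$ whose distribution function $F'$ satisfies $\sup_t|F'(t)-F(t)|\le\eta$. By (8), replacing $F$ with $F'$ changes every utility, at every profile, by at most $\eta$.

Let $u$ be the utility vector of an $N$-agreement under $F'$. Then $(u_i-\eta)_{i\in N}\in\mathcal U$. So, under $F$, some group guarantees each member more than $u_i-\eta+2\eta$. Under $F'$, the same randomized bid guarantees each member more than $u_i$. ∎
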